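Claude

*Autonomous unpublished manuscript*

UDC 519.85

# A lower bound for batching in model generality

**Abstract.** We study convex minimization with an oracle that returns a random convex model of the objective. The model is exact on average, and its noise is at most $\sigma$ times the distance to the query point. For linear models, $N$ iterations with batches of size $r$ reduce the stochastic part of the error to $\sigma R/\sqrt{Nr}$, where $R$ is the diameter of the feasible set. We prove that for general models no method improves the order $\sigma R/\sqrt N$ once the dimension is at least of order $rN^5\ln(2Nr)$. In these dimensions we find the minimax large deviation bound up to absolute constants, for failure probabilities between $16^{-Nr}$ and $1/16$. The batch size enters only the term that contains the failure probability. We also give a method that does gain from batches larger than the dimension.

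Bibliography: 18 titles.

## 1. Introduction

Consider the problem
$$
f(x)\to\min_{x\in Q\subset\mathbb R^n},\tag{1.1}
$$
where $Q$ is a convex compact set of Euclidean diameter at most $R$, and $f$ is convex and continuous. Denote a solution by $x_*$. A query at $x\in Q$ returns a convex function $\psi(\cdot,x)$, called a model [1–3], such that $\psi(x,x)=0$ and, for all $y\in Q$,
$$
f(x)+\psi(y,x)-\delta_1(y,x)\le f(y)\le f(x)+\psi(y,x)+\frac L2\|y-x\|^2+\delta_2 .\tag{1.2}
$$

Dvinskikh, Tyurin, Gasnikov and Omelchenko [1] obtain stochastic convergence rates from (1.2) in two steps. Suppose that $\delta_1(y,x)$ is centered and sub-Gaussian with parameter $\hat\delta_1\|y-x\|/R$, and that $\delta_2$ is subexponential with parameter $\hat\delta_2$. The first step, valid for any model, is the high-probability bound
$$
f(x_N)-f(x_*)=\tilde O\left(\frac{LR^2}{N^2}+\frac{\hat\delta_1}{\sqrt N}+N\hat\delta_2\right)\tag{1.3}
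$$
for the fast gradient method, where $\tilde O$ hides logarithmic factors. The second step is batching. Averaging $r$ stochastic gradients with noise level $\sigma$ gives $\hat\delta_1=O(\sigma R/\sqrt r)$ and $\hat\delta_2=O(\sigma^2/(Lr))$. With a suitable step size, (1.3) then becomes the classical estimate [4, 5]
$$
\tilde O\left(\frac{LR^2}{N^2}+\frac{\sigma R}{\sqrt{Nr}}\right).\tag{1.4}
$$

In [1] the second step is carried out for smooth and composite problems, where the noise is linear in $y$. Batching is also known to speed up nonlinear models when the sampled models are Lipschitz [6, 7] or the objective is smooth [8].

In the opposite direction, parallel queries do not speed up nonsmooth minimization with a local oracle in high dimension [9–11]; see [5] for proximal oracles. In the subgradient case the error $\delta_2$ is systematic: even the mean model is inexact. It is also known that averages of convex functions need not converge uniformly at a dimension-free rate [12, 13]. For Lipschitz functions, however, this obstacle is removed by regularization [12].

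Here we show that (1.4) cannot be extended to arbitrary models by any method. In our example the error is pure noise, the hypotheses of (1.3) hold, and the mean model is $f(y)-f(x)$ itself. Thus every answer is an unbiased estimate of the whole objective, up to an additive constant. Nevertheless, accuracy $\varepsilon$ requires order $\sigma^2R^2/\varepsilon^2$ iterations, as many as without batching. This contradicts no theorem of [1]. It shows that the first step of that paper is optimal in model generality, while the second needs an additional hypothesis.

Section 2 defines the oracle, states the theorems and discusses their consequences. Section 3 contains the proofs. The example is constructed in Section 3.2 on a product of simplices and transferred to a Euclidean ball in Section 3.2.1.

## 2. Main results

We treat only the convex case, without strong convexity. All oracles and methods are assumed measurable.

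**Assumption 1.** *Let $L\ge0$, $\delta>0$ and $\nu\in(0,1]$. The function $\psi(y,x,\xi)$ is convex and continuous in $y\in Q$ and vanishes at $y=x$. Its mean $\bar\psi(y,x)=\mathbb E\,\psi(y,x,\xi)$ is an exact model:*
$$
f(x)+\bar\psi(y,x)\le f(y)\le f(x)+\bar\psi(y,x)+\frac L2\|y-x\|^2\qquad\forall x,y\in Q.\tag{2.1}
$$
*Moreover, for all $x,y\in Q$ and all $\xi$,*
$$
|\psi(y,x,\xi)-\bar\psi(y,x)|\le\delta\left(\frac{\|y-x\|}{R}\right)^{\nu}.\tag{2.2}
$$

The main case is $\nu=1$, and there we write $\sigma=\delta/R$. In this case, for any $L'>0$, inequality (1.2) holds with $L+L'$ in place of $L$ and
$$
\delta_1=\psi-\bar\psi,\qquad \delta_2=\frac{\sigma^2}{2L'} .
$$
These errors satisfy the unbiasedness, tail and homogeneity conditions behind (1.3), with $\hat\delta_1=\sigma R$. The case $\nu<1$ is a centered random analogue of the errors of fractional degree in [14, 15].

An *$(N,r)$-method* knows $Q$ and all the parameters, and performs $N$ iterations. At each iteration it chooses $r$ points of $Q$, not necessarily equal, using the earlier answers and its own randomness. For each chosen point $x$ it receives the whole function $\psi(\cdot,x,\xi)$, with a fresh independent $\xi$. At the end it outputs $\hat x\in Q$. Its memory and computation are unrestricted.

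Below, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

**Theorem 1.** *Let $N,r\ge1$, $n\ge CN^3$, $R,\delta>0$ and $\nu\in(0,1]$. There is a convex compact set $Q\subset\mathbb R^n$ of diameter $R$ with the following property. For every $(N,r)$-method there are $f$ and $\psi$ satisfying Assumption 1 with $L=0$ such that, with probability at least $1/2$,*
$$
f(\hat x)-f(x_*)\ge\frac{c\,\delta}{N^{\nu/2}}\min\left\{1,\ \frac{n}{rN^5\ln n}\right\}.\tag{2.3}
$$

Let $\mathcal E(N,r,\gamma)$ be the infimum of the numbers $\varepsilon$ with the following property: for every convex compact $Q\subset\mathbb R^n$ of diameter at most $R$, some $(N,r)$-method guarantees
$$
\mathbb P\big(f(\hat x)-f(x_*)>\varepsilon\big)\le\gamma
$$
for all $f$ and $\psi$ satisfying Assumption 1.

**Theorem 2.** *Let $n\ge CrN^5\ln(2Nr)$ and $16^{-Nr}\le\gamma\le1/16$.*

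1. *If $\nu=1$, then for every $L\ge0$*
$$
\mathcal E(N,r,\gamma)\asymp\frac{LR^2}{N^2}+\frac{\sigma R}{\sqrt N}+\sigma R\sqrt{\frac{\ln(1/\gamma)}{Nr}} .\tag{2.4}
$$
2. *If $0<\nu<1$ and $LR^2\le\delta N^{1-\nu/2}$, then*
$$
\mathcal E(N,r,\gamma)\asymp\frac{\delta}{N^{\nu/2}}+\delta\sqrt{\frac{\ln(1/\gamma)}{Nr}} .
$$

The upper bounds come from the analysis of [1], with the logarithms made explicit. The first and last terms of (2.4) are classical lower bounds. The new part is the necessity of the middle term. In the notation of (1.3), a batch divides $\hat\delta_1$ by $\sqrt r$, but no way of processing it reduces the order of the contribution of $\hat\delta_2$.

In particular, fix $\nu=1$, $\gamma=1/16$ and any batch size. In sufficiently high dimension, accuracy $\varepsilon$ takes
$$
N\asymp1+\sqrt{\frac{LR^2}{\varepsilon}}+\frac{\sigma^2R^2}{\varepsilon^2}
$$
iterations. For composite problems, large batches remove the last summand in every dimension [1].

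The next theorem shows that the dimension of such an example must grow at least linearly in $r$.

**Theorem 3.** *Under Assumption 1 with $\nu=1$, for all $n,N,r\ge1$ there is an $(N,r)$-method with*
$$
\mathbb E f(\hat x)-f(x_*)\le\frac{2LR^2}{N^2}+6\sigma R\sqrt{\frac{n}{Nr}} .
$$

Thus, up to constants, batching begins to reduce the stochastic term between $r=n/(N^5\ln n)$ and $r=n$. We do not determine the correct power of $N$ in this threshold, or the exact rate for larger batches. Still, (2.3) excludes the rate $\sigma R/\sqrt{Nr}$ throughout the range $1\ll r\ll n^2/(N^{10}\ln^2n)$.

The example exploits the fact that (2.2) compares $y$ only with the query point. If instead $\psi(\cdot,x,\xi)-\bar\psi(\cdot,x)$ is $\sigma$-Lipschitz on all of $Q$, the known stability argument restores (1.4) in expectation. We recall it at the end of Section 3.1.

## 3. Model generality

All the upper bounds use the following variant of the methods of [1].

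> **Algorithm 1.** Gradient scheme with a batch of models
>
> **Input:** $x_0=u_0\in Q$, constants $\ell>L$ and $T\ge0$, weights $\tau_k\in(0,1]$.
>
> **For** $k=1,\dots,N$:
>
> 1. Set $y_k=(1-\tau_k)x_{k-1}+\tau_ku_{k-1}$ and $S_k=(1-\tau_k)x_{k-1}+\tau_kQ$.
> 2. Query $r$ models at $y_k$ and form
> $$\psi_k(v)=\frac1r\sum_{l=1}^r\psi(v,y_k,\xi^{k,l}),\qquad \phi_k(v)=\psi_k(v)+\frac\ell2\|v-y_k\|^2 .$$
> 3. Set $v_k=\arg\min_{S_k}\phi_k$, and define $u_k\in Q$ by $v_k=(1-\tau_k)x_{k-1}+\tau_ku_k$.
> 4. If $T=0$, set $x_k=v_k$. Otherwise draw $x_k\in S_k$ with density proportional to $\exp(-\phi_k/T)$.

The density is taken with respect to Lebesgue measure on the affine hull of $S_k$. Sampling is needed only for Theorem 3. We use it because, without a Lipschitz condition, empirical minimization can fail even in dimension two [13].

### 3.1. Upper bounds for problems admitting a stochastic model

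Put
$$
\Delta_k=\psi_k-\bar\psi(\cdot,y_k),\qquad z_k=(1-\tau_k)x_{k-1}+\tau_kx_*,\qquad \eta_k=f(x_k)-f(y_k)-\phi_k(v_k).
$$
The right inequality in (2.1) gives
$$
\eta_k\le\phi_k(x_k)-\phi_k(v_k)-\Delta_k(x_k)-\frac{\ell-L}2\|x_k-y_k\|^2 .\tag{3.1}
$$

**Lemma 1.** *If $\tau_k=2/(k+1)$ and $A_k=k(k+1)$, then*
$$
f(x_N)-f(x_*)\le\frac{2\ell R^2}{N^2}+\sum_{k=1}^N\frac{A_k}{A_N}\big(\Delta_k(z_k)+\eta_k\big).\tag{3.2}
$$
*If $\tau_k\equiv1$ and $\bar x=\frac1N\sum_{k=1}^Nx_k$, then*
$$
f(\bar x)-f(x_*)\le\frac{\ell R^2}{2N}+\frac1N\sum_{k=1}^N\big(\Delta_k(x_*)+\eta_k\big).\tag{3.3}
$$

**Proof.** Let $d_k=\|x_*-u_k\|^2\le R^2$. We have $z_k-y_k=\tau_k(x_*-u_{k-1})$ and $z_k-v_k=\tau_k(x_*-u_k)$. Strong convexity of $\phi_k$ therefore gives
$$
\phi_k(v_k)\le\psi_k(z_k)+\frac{\ell\tau_k^2}2(d_{k-1}-d_k).
$$
By (2.1), $f(y_k)+\psi_k(z_k)\le f(z_k)+\Delta_k(z_k)$. Using convexity of $f$, we obtain
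$$
f(x_k)-f(x_*)\le(1-\tau_k)\big(f(x_{k-1})-f(x_*)\big)+\frac{\ell\tau_k^2}2(d_{k-1}-d_k)+\Delta_k(z_k)+\eta_k .
$$
For $\tau_k\equiv1$, summation gives (3.3).

For $\tau_k=2/(k+1)$, multiply by $A_k$ and sum, using $A_k(1-\tau_k)=A_{k-1}$. The numbers $A_k\tau_k^2=4k/(k+1)$ increase and are below $4$. Hence $\sum_kA_k\tau_k^2(d_{k-1}-d_k)\le4R^2$, which proves (3.2). ∎

**Proof of the upper bounds in Theorem 2.** Take $T=0$.

For $\nu=1$, take $\tau_k=2/(k+1)$ and $\ell=L+\sigma N^{3/2}/(2R)$. By (3.1) and (2.2), $\eta_k\le\sigma^2/(2(\ell-L))$.

The point $z_k$ is determined before the $k$th batch is drawn. Also $\|z_k-y_k\|\le\tau_kR$ and $A_k\tau_k/A_N\le2/N$. So $\sum_k(A_k/A_N)\Delta_k(z_k)$ is a sum of $Nr$ martingale differences, each at most $2\sigma R/(Nr)$ in absolute value. By (3.2) and the Azuma–Hoeffding inequality, with probability at least $1-\gamma$,
$$
f(x_N)-f(x_*)\le\frac{2LR^2}{N^2}+\frac{2\sigma R}{\sqrt N}+2\sigma R\sqrt{\frac{2\ln(1/\gamma)}{Nr}} .
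$$

For $\nu<1$, take $\tau_k\equiv1$ and $\ell=L+2\delta N^{1-\nu/2}/R^2$. Apply $a^\nu\le1+a^2$ with $a=\sqrt N\|x_k-y_k\|/R$. Together with (3.1) and (2.2), this gives $\eta_k\le\delta N^{-\nu/2}$. The $Nr$ martingale differences in (3.3) are bounded by $\delta/(Nr)$. Thus, with probability at least $1-\gamma$,
$$
f(\bar x)-f(x_*)\le\frac{LR^2}{2N}+\frac{2\delta}{N^{\nu/2}}+\delta\sqrt{\frac{2\ln(1/\gamma)}{Nr}} .
$$
Under the hypothesis on $L$, the second term dominates the first. ∎

The next lemma combines two known devices: the bound on the mean energy of a Gibbs distribution, as in [16], and a change of measure to the population Gibbs distribution, as in [17].

**Lemma 2.** *Let $\nu=1$, $T>0$ and $\ell=L+4\sigma^2/(Tr)$. Then $\mathbb E\eta_k\le nT$.*

**Proof.** Condition on the first $k-1$ iterations, and put
$$
V(v)=\frac{\ell-L}2\|v-y_k\|^2=\frac{2\sigma^2}{Tr}\|v-y_k\|^2 .
$$
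By (3.1), it suffices to prove
$$
\mathbb E[\phi_k(x_k)-\phi_k(v_k)]\le nT,\qquad \mathbb E[\Delta_k(x_k)+V(x_k)]\ge0.\tag{3.4}
$$

For the first inequality, fix the batch. Let $d=\dim S_k\le n$ and
$$
Z(b)=\int_{S_k}\exp\big(-b(\phi_k(v)-\phi_k(v_k))\big)\,dv .
$$
For $\lambda\in(0,1)$, restrict the integral to $v_k+\lambda(S_k-v_k)$ and use convexity of $\phi_k$. This gives $Z(b)\ge\lambda^dZ(\lambda b)$, so $b^dZ(b)$ is nondecreasing. Its logarithmic derivative at $b=1/T$ equals $dT-\mathbb E[\phi_k(x_k)-\phi_k(v_k)]$, which proves the claim.

For the second inequality, let $\rho$ be the law of $x_k$ given the batch. Let $\pi$ have density proportional to $\exp(-(\phi_k-\Delta_k)/T)$ on $S_k$. The measure $\pi$ does not depend on the batch. By Jensen's inequality,
$$
\begin{aligned}
-\frac1T\int(\Delta_k+V)\,d\rho&\le\ln\int e^{-(\Delta_k+V)/T}d\rho\\
&=\ln\int e^{-(2\Delta_k+V)/T}d\pi-\ln\int e^{-\Delta_k/T}d\pi\\
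&\le\ln\int e^{-(2\Delta_k+V)/T}d\pi+\frac1T\int\Delta_k\,d\pi .
\end{aligned}
$$
The last term has mean zero. For fixed $v$, Hoeffding's lemma and (2.2) give $\mathbb E e^{-2\Delta_k(v)/T}\le e^{V(v)/T}$. By concavity of the logarithm, the remaining term has nonpositive mean. This proves (3.4). ∎

**Proof of Theorem 3.** Take $\tau_k=2/(k+1)$, and choose $\ell$ as in Lemma 2. Since $\mathbb E\Delta_k(z_k)=0$, inequality (3.2) gives
$$
\mathbb Ef(x_N)-f(x_*)\le\frac{2LR^2}{N^2}+\frac{8\sigma^2R^2}{TrN^2}+NnT .
$$
It remains to set $T=\sigma R\sqrt{8/(nrN^3)}$. ∎

**Remark.** Suppose that the noise $\psi(\cdot,x,\xi)-\bar\psi(\cdot,x)$ is $\sigma$-Lipschitz on $Q$, and take $T=0$. The stability argument of [6, 7, 12] then applies. Replacing one sample by an independent copy changes $\phi_k$ by a $(2\sigma/r)$-Lipschitz function, so it moves $v_k$ by at most $2\sigma/(\ell r)$. At the new minimizer, the noise of the removed sample has mean zero. Hence
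$$
\mathbb E\eta_k\le-\mathbb E\Delta_k(v_k)\le\frac{2\sigma^2}{\ell r}.
$$
With $\ell=L+\sigma N^{3/2}/(R\sqrt r)$, inequality (3.2) gives expected error at most $2LR^2/N^2+4\sigma R/\sqrt{Nr}$.

### 3.2. Lower bounds for problems admitting a stochastic model

We start from Nemirovski's maximum of shifted linear functions [9]. As in [12, 13], each sample sees only a small part of a large set. The new element is the oracle. It averages exactly over the first few pieces and samples the rest, with the cutoff chosen by the query. All coordinates are nonnegative, so a sampled piece can never rise above its shift, however steep it is. It can become active only if an averaged piece falls, and this keeps the noise small near the query.

We use the following form of the Chernoff bound. If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb EX\le b/6$, then
$$
\mathbb P(X\ge b)\le6^{-b}\,\mathbb E6^X\le6^{-b}e^{5\mathbb EX}\le2^{-b}.\tag{3.5}
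$$

**Parameters.** Set
$$
m=N+1,\qquad \kappa=\frac1{2m},\qquad h=144m,\qquad s=\Big\lfloor\frac n{mh}\Big\rfloor,
$$
$$
t=m\lceil\log_2n\rceil,\qquad B=\frac{s\kappa}{12},\qquad p=\min\Big\{1,\frac B{4Nrt}\Big\}.
$$
For $n\ge2^{14}m^3$ we have
$$
B\ge3,\qquad t\ge3,\qquad \frac sh=\frac B6,\qquad 2^{-t\kappa}\le\frac1{\sqrt n}\le\frac1{4\sqrt s},\tag{3.6}
$$
and
$$
p\ge c\min\Big\{1,\frac n{rN^5\ln n}\Big\}.\tag{3.7}
$$

**The objective.** We use $msh\le n$ coordinates $x_{iab}$, where $1\le i\le m$, $1\le a\le s$ and $1\le b\le h$. The remaining coordinates are zero. The index $i$ is called the *block*. Let
$$
Q=\Big\{x\ge0:\ \sum_{b=1}^hx_{iab}=1\ \text{ for all } i,a\Big\}.
$$
This product of simplices has diameter $R_0=\sqrt{2ms}$.

An instance is specified by *labels* $\theta_{ia}\in\{1,\dots,h\}$. Write $x[i,a]=x_{ia\theta_{ia}}$. Let $\xi=(\xi_1,\dots,\xi_m)$, where $\xi_i=(\xi_{i1},\dots,\xi_{it})$ and all $\xi_{il}$ are independent and uniform on $\{1,\dots,s\}$. Define
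$$
w_i(x,\xi)=\frac1t\sum_{l=1}^tx[i,\xi_{il}],\qquad \bar w_i(x)=\mathbb E\,w_i(x,\xi)=\frac1s\sum_{a=1}^sx[i,a],
$$
$$
F(x,\xi)=\max_{1\le i\le m}\{-w_i(x,\xi)-i\kappa\},\qquad g(x)=\mathbb EF(x,\xi),\qquad f=p\,g .
$$
At the vertex where all $x[i,a]$ equal $1$, we have $g=-1-\kappa$. Also $g(x)\ge-\bar w_m(x)-1/2$ for every $x$. Consequently,
$$
\bar w_m(x)\le\kappa/6\quad\Longrightarrow\quad f(x)-f(x_*)\ge p/2.\tag{3.8}
$$

**The oracle.** Put
$$
F_k(y,\xi)=\mathbb E[F(y,\xi)\mid\xi_{k+1},\dots,\xi_m],
$$
so that $F_m=g$. Let $k(x)$ be the least $k$ with $\bar w_k(x)\le\kappa/6$, and let $k(x)=m$ if there is no such $k$. Let $\beta\in\{0,1\}$ be independent of $\xi$, with $\mathbb P(\beta=1)=p$. The oracle returns
$$
\psi(y,x,(\beta,\xi))=\beta\,\big(F_{k(x)}(y,\xi)-F_{k(x)}(x,\xi)\big).\tag{3.9}
$$
This function is convex and continuous in $y$, and it vanishes at $y=x$. Since $k(x)$ does not depend on $(\beta,\xi)$, its mean is $f(y)-f(x)$. So (2.1) holds with $L=0$. The factor $\beta$ matters only for large batches, since $p=1$ when $r\le B/(4Nt)$.

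**Lemma 3.** *For all $x,y\in[0,1]^{msh}$ and all $\beta,\xi$,*
$$
\big|\psi(y,x,(\beta,\xi))-(f(y)-f(x))\big|\le3\min\Big\{1,\frac{\|y-x\|}{\sqrt s}\Big\}.
$$

**Proof.** Write $d=\|y-x\|/\sqrt s$. We first show that
$$
|g(y)-g(x)|\le\min\{1,d\}.\tag{3.10}
$$
The bound $1$ holds because $-1-\kappa\le F\le-\kappa$. Let $j(\xi)$ be the least index attaining the maximum in $F(x,\xi)$. Then
$$
g(x)-g(y)\le\mathbb E\big[w_{j(\xi)}(y,\xi)-w_{j(\xi)}(x,\xi)\big]=\sum_{i,a}q_{ia}\,(y[i,a]-x[i,a]),
$$
where $q_{ia}=\frac1t\sum_l\mathbb P(j(\xi)=i,\ \xi_{il}=a)$. These numbers lie in $[0,1/s]$ and sum to $1$, so $\sum q_{ia}^2\le1/s$. The Cauchy–Schwarz inequality and symmetry give (3.10).

Now let $k=k(x)$, and define
$$
G(v,\xi)=\max_{i\le k}\{-w_i(v,\xi)-i\kappa\},\qquad H=F-G,
$$
$$
D=\mathbb E[H(y,\xi)-H(x,\xi)\mid\xi_{k+1},\dots,\xi_m].
$$
The function $G$ depends only on $\xi_1,\dots,\xi_k$, which are integrated out. Therefore
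$$
\psi-(f(y)-f(x))=\beta(D-\mathbb ED)+(\beta-p)(g(y)-g(x)).\tag{3.11}
$$
If $k=m$, then $D=0$ and the lemma follows from (3.10). Assume that $k<m$.

Every piece with $i>k$ is at most $-(k+1)\kappa$ on the cube, whereas $G(v,\xi)\ge-w_k(v,\xi)-k\kappa$. Hence
$$
0\le H(v,\xi)\le(w_k(v,\xi)-\kappa)_+\le1.\tag{3.12}
$$
Consider the event $E=\{w_k(x,\xi)\le\kappa\}$, which depends only on $\xi_k$. Since $\bar w_k(x)\le\kappa/6$, inequalities (3.5) and (3.6) give $\mathbb P(E^c)\le1/(4\sqrt s)$.

On $E$, inequality (3.12) gives $H(x,\xi)=0$ and
$$
0\le H(y,\xi)\le|w_k(y,\xi)-w_k(x,\xi)| .
$$
The right side depends only on $\xi_k$, and its mean is at most $\frac1s\sum_a|y[k,a]-x[k,a]|\le d$. So the contribution of $E$ to $D$ lies in $[0,d]$.

Both $F(\cdot,\xi)$ and $G(\cdot,\xi)$ are $1$-Lipschitz. So the contribution of $E^c$ to $D$ is at most $2\|y-x\|\,\mathbb P(E^c)\le d/2$ in absolute value.

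Thus $D$ always lies in $[-d/2,3d/2]$. By (3.12), it also lies in $[-1,1]$. It follows that $|D-\mathbb ED|\le2\min\{1,d\}$. Substituting this and (3.10) into (3.11) completes the proof. ∎

**Lemma 4.** *Let the labels be independent and uniform. For any $(N,r)$-method that uses the oracle (3.9),*
$$
\mathbb P\big(\bar w_m(\hat x)\le\kappa/6\big)\ge9/16 .
$$

**Proof.** Draw in advance the randomness of the method and the pairs $(\beta,\xi)$ for all $Nr$ calls. They are independent of the labels. Say that a call is *active* if $\beta=1$, and let $M$ be the number of active calls. Since $\mathbb E[tM]=pNrt\le B/4$, we have $tM\le B$ with probability at least $3/4$. Fix any realization with $tM\le B$. From now on only the labels are random.

Call $\theta_{ia}$ *exposed* if $a$ occurs in $\xi_i$ in some active call. Each block has at most $B$ exposed labels. Let $\mathcal G_k$ be the $\sigma$-algebra generated by all exposed labels and all labels of blocks $1,\dots,k$.

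Consider an auxiliary run in which, at iteration $k$, the oracle uses $\min\{k(x),k\}$ instead of $k(x)$. This index is determined by $x$ and the labels of blocks $1,\dots,k-1$. For $j\le k$, the entire function $F_j(\cdot,\xi)$ in an active call is determined by blocks $1,\dots,j$ and the exposed labels. Inactive calls return zero. By induction, the queries of iteration $k$ in this run are $\mathcal G_{k-1}$-measurable. The same holds for its output, which we regard as a point of iteration $m=N+1$.

Let $x$ be a point of iteration $k$ in the auxiliary run. Then
$$
s\,\bar w_k(x)\le B+\sum_{a:\ \theta_{ka}\text{ not exposed}}x[k,a].\tag{3.13}
$$
Given $\mathcal G_{k-1}$, the summands are independent, lie in $[0,1]$, and have mean $1/h$. Their total mean is at most $s/h=B/6$. By (3.5),
$$
\bar w_k(x)\le 2B/s=\kappa/6\tag{3.14}
$$
except with probability $2^{-B}$.

Apply this to the $M$ active queries and to the output. Since $B\ge3$ and $t\ge3$, the total failure probability is at most
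$$
(M+1)2^{-B}\le(B/3+1)2^{-B}\le1/4 .
$$
If no failure occurs, every active query of iteration $k$ has $k(x)\le k$. The auxiliary and actual runs then coincide, by induction on the iteration, and their output satisfies (3.14) with $k=m$. Altogether this has probability at least $(3/4)^2$. ∎

**Proof of Theorem 1.** Since $\min\{1,a\}\le a^\nu$, Lemma 3 gives (2.2) with $R_0$ in place of $R$ and $\delta_0=3(2m)^{\nu/2}$ in place of $\delta$. By Lemma 4 and (3.8), for every method some fixed choice of labels gives error at least $p/2$ with probability at least $9/16$.

Multiply the set $Q$ by $R/R_0$, and the values of $f$ and $\psi$ by $\delta/\delta_0$. Assumption 1 now holds with the prescribed $R$, $\delta$, $\nu$ and with $L=0$. On the same event the error is at least
$$
\frac{p\,\delta}{6(2m)^{\nu/2}} .
$$
Inequality (3.7) gives (2.3). ∎

**Proof of the lower bounds in Theorem 2.** It suffices to bound $\mathcal E$ from below by each summand separately. The hypothesis on $n$ implies $n/\ln n\ge rN^5$. So Theorem 1 supplies the term $\delta N^{-\nu/2}$. The other two arguments are standard, and we include them to verify the dimension and the probability.

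*The confidence term.* Let $Q=[-R/2,R/2]$, embedded in $\mathbb R^n$. Take
$$
\psi(y,x,\xi)=\frac{\delta\xi}{2R}(y-x),\qquad \xi\in\{-1,1\},\qquad \mathbb E\xi=\pm b,\qquad b^2=\frac{\ln(1/\gamma)}{12Nr}\le\frac14 .
$$
Assumption 1 holds for $f_\pm(x)=\pm\delta bx/(2R)$. The Kullback–Leibler divergence between the two laws of $Nr$ samples is
$$
K=Nr\,b\ln\frac{1+b}{1-b}\le3Nrb^2=\frac14\ln\frac1\gamma .
$$
Any test between two laws with divergence $K$ errs under one of them with probability at least $e^{-K}/4$ [18, Theorem 2.2]. Here $e^{-K}/4\ge\gamma^{1/4}/4>\gamma$. Applying this to the sign of $\hat x$ gives $\mathcal E\ge\delta b/4$.

*The smooth term* (cf. [5]). Let $m=N+1$ and $h=72m^4r$. Let $Q$ be the centered ball of radius $R/2$ in $\mathbb R^{mh}\subset\mathbb R^n$. For independent uniform $\theta_i\in\{1,\dots,h\}$, put
$$
w_i=x_{i\theta_i},\qquad w_0=\frac R{2\sqrt m},\qquad \zeta=\frac{w_0}{6m},\qquad f(x)=\frac L8\sum_{i=1}^m(w_{i-1}-w_i-2\zeta)_+^2 .
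$$
This convex function has an $L$-Lipschitz gradient, and its minimum on $Q$ is zero. The oracle returns its exact linear model.

In an auxiliary run, answer at iteration $k$ using only the first $k$ summands. A point of iteration $k$ then depends only on $\theta_1,\dots,\theta_{k-1}$, where the output again counts as iteration $m$. For such a point, Markov's inequality gives
$$
\mathbb P\big(|w_i|>\zeta\text{ for some }i\ge k\big)\le\frac{R^2}{4h\zeta^2}=\frac{36m^3}h .
$$
There are at most $Nr+1\le mr$ points, so with probability at least $1/2$ none of these events occurs. Then the omitted summands have zero gradient at every query, and the two runs coincide. At the output $|w_m|\le\zeta$, so the Cauchy–Schwarz inequality gives
$$
f(\hat x)\ge\frac L{8m}(w_0-3m\zeta)^2=\frac{LR^2}{128m^2}.\qquad∎
$$

#### 3.2.1. Problems on a Euclidean ball

The effect persists on the simplest feasible set, because nonnegativity can be moved into the objective as a known penalty.

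**Theorem 4.** *For $n\ge CN^5$, Theorem 1 holds with $Q$ a Euclidean ball of diameter $R$, provided that $N^5$ in (2.3) is replaced by $N^7$.*

**Proof.** In the construction for Theorem 1, take $h=144^2m^3$ and keep the definitions of $s,t,B,p$. The inequalities in (3.6) remain valid, and (3.7) holds with $N^7$. Let $Q\subset\mathbb R^n$ be the centered ball of radius $\sqrt{ms}$. It contains the optimal vertex of the earlier example.

Let $Px$ consist of the $msh$ used coordinates of $x$, each clipped to $[0,1]$. Put $J(x)=\sum_j(-x_j)_+$, and define
$$
\tilde f(x)=p\,g(Px)+J(x),\qquad \tilde\psi(y,x,(\beta,\xi))=\psi(Py,Px,(\beta,\xi))+J(y)-J(x).
$$
For $q\in[0,1]$, the scalar function $u\mapsto(-u)_+-q\min\{1,u_+\}$ has successive slopes $-1,-q,0$, so it is convex. Hence each function $J(y)-w_i(Py,\xi)$ is convex, and so is $F(Py,\xi)+J(y)$. Averaging shows that $\tilde f$ and $\tilde\psi(\cdot,x,(\beta,\xi))$ are convex.

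The mean of $\tilde\psi$ is $\tilde f(y)-\tilde f(x)$. The penalty cancels in the noise, and $P$ is nonexpansive, so the bound of Lemma 3 persists. The penalty is nonnegative and vanishes at the optimal vertex. Thus (3.8) holds for $\tilde f$, with $\bar w_m(Px)$ in its hypothesis.

In Lemma 4, inactive calls now return $J(y)-J(x)$, which does not depend on the labels. The simplex constraints were used only to bound the mean of the sum in (3.13). For $x$ in the ball, that mean is at most
$$
\frac1h\sum_{a,b}(Px)_{kab}\le\frac{\sqrt{sh}\,\sqrt{ms}}h=\frac s{144m}=\frac B6 .
$$
So Lemma 4 holds with $P\hat x$ in place of $\hat x$. Rescaling from $R_0=2\sqrt{ms}$ and $\delta_0=3(4m)^{\nu/2}$ completes the proof. ∎

## References

1. D. M. Dvinskikh, A. I. Tyurin, A. V. Gasnikov, S. S. Omelchenko, "Accelerated and unaccelerated stochastic gradient descent in model generality", *Math. Notes* **108** (2020).
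2. O. Devolder, F. Glineur, Yu. Nesterov, "First-order methods of smooth convex optimization with inexact oracle", *Math. Program.* **146** (2014).
3. F. Stonyakin et al., *Inexact model: a framework for optimization and variational inequalities*, arXiv:1902.00990.
4. G. Lan, "An optimal method for stochastic composite optimization", *Math. Program.* **133** (2012).
5. B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization", *NeurIPS*, 2018.
6. J. Wang, W. Wang, N. Srebro, "Memory and communication efficient distributed stochastic optimization with minibatch-prox", *COLT*, 2017.
7. Q. Deng, W. Gao, "Minibatch and momentum model-based methods for stochastic weakly convex optimization", *NeurIPS*, 2021.
8. K. Chadha, G. Cheng, J. Duchi, "Accelerated, optimal and parallel: some results on model-based stochastic optimization", *ICML*, 2022.
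9. A. Nemirovski, "On parallel complexity of nonsmooth convex optimization", *J. Complexity* **10** (1994).
10. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford, "Complexity of highly parallel non-smooth convex optimization", *NeurIPS*, 2019.
11. J. Diakonikolas, C. Guzmán, "Lower bounds for parallel and randomized convex optimization", *J. Mach. Learn. Res.* **21** (2020).
12. S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan, "Stochastic convex optimization", *COLT*, 2009.
13. V. Feldman, "Generalization of ERM in stochastic convex optimization: the dimension strikes back", *NeurIPS*, 2016.
14. Y. Nabou, F. Glineur, I. Necoara, *Proximal gradient methods with inexact oracle of degree q for composite optimization*, arXiv:2401.10624.
15. M. Alkousa, F. Stonyakin, A. Gasnikov, A. Abdo, M. Alcheikh, *Higher degree inexact model for optimization problems*, arXiv:2405.16140.
16. A. T. Kalai, S. Vempala, "Simulated annealing for convex optimization", *Math. Oper. Res.* **31** (2006).
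17. O. Catoni, *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*, IMS, 2007.
18. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
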